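# REFERENCE-CENTERED GENERALIZATION WITHOUT TRANSPORT: EXPLICIT CONSTANTS AND THE SHARP SAMPLE THRESHOLD FOR PRE-NORMALIZED DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the uniform generalization gap over a neighborhood of a pre-normalized decoder without using the Lipschitz constant of any layer. The bound has explicit constants, needs no hidden-state floor, and depends on width only through the norm caps and the number $p$ of trainable entries. We also prove a matching lower bound. For $L$ causal blocks with unit caps, context length $T$ and a small RMS regularizer $\nu$, the worst-case gap on $N$ sequences has order $\min\{1,\sqrt{n_\star/N}\}$, where
$$n_\star=pL\log\Big(\log\frac1\nu+\min\Big\{\frac TL,\frac1\nu\Big\}\Big).$$
This holds up to constant factors over a stated range of depths, widths and neighborhood radii. For $T\le L\log(1/\nu)$ the threshold is therefore $pL\log\log(1/\nu)$. By comparison, the covering-and-transport certificate needs $\nu^{-\Theta(L)}$ sequences, and Lipschitz parameter counting needs $pL\log(1/\nu)$. The upper bound comes from pulling a rational approximation of the loss backward through the network, so that approximation errors add and are never amplified.

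## 1 INTRODUCTION

Uniform bounds for transformers with softmax attention mostly follow one of two routes. Norm-based covers pay polynomially for the product of the layer Lipschitz constants (Bartlett et al., 2017; Edelman et al., 2022). Parameter counting pays for its logarithm once per parameter (Long & Sedghi, 2020; Kong et al., 2026). Anonymous (2027), cited below as [RC], develops the first route with explicit constants for neighborhoods of a Llama-type decoder. RMS normalization has Lipschitz constant $\nu^{-1/2}$, so without radius floors the resulting *transport* product grows like $\nu^{-L}$. The vacuity threshold of [RC] shows when that certificate must be trivial. It leaves open the complexity of the class itself.

We ask: *how many sequences does uniform convergence over such a neighborhood actually require?* The answer is governed by the number of oscillations a block can create, which can be far smaller than the factor by which it stretches a perturbation.

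Our contributions are as follows.

1. In Section 2, we prove a dimension-free pullback lemma for rational functions. It gives an entropy and generalization theorem with no transport coefficient (Theorem 2.4).
2. In Section 3, we determine the worst-case gap up to constant factors, jointly in $p$, $L$, $T$, $\nu$ and $N$ (Theorem 3.2). In particular, both $\log\log(1/\nu)$ and $\log(T/L)$ are necessary.
3. In Section 4, we show that the $pL\log\log(1/\nu)$ lower bound persists when every sublayer Jacobian at the reference is the identity.

### 1.1 Related literature

The closest result is [RC, Theorem 2.4]. Its stage term is polynomial in the transport product, and its embedding term is a Lipschitz parameter count. Sakai & Imaizumi (2026) interpolate between these two kinds of term. Wei & Ma (2020) replace the product by Jacobian norms at the learned parameter, whereas our bound is uniform over a fixed class.

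Yang et al. (2026) prove VC bounds $O(WL\log(TW))$ and $\Omega(WL\log(TW/L))$ for transformers with $W$ unrestricted weights, hard attention, ReLU and no normalization. For a fixed softmax architecture, Dooley et al. (2026) obtain $O(T^4)$ by the method of Karpinski & Macintyre (1997). That method needs no norm caps but is polynomial in the number of exponential gates. We use the caps of [RC] and obtain a bound linear in $p$, with no further factor for the number of neurons.

Several ingredients are classical. We count sign patterns as in Warren (1968) and Goldberg & Jerrum (1995). Geometrically spaced poles go back to Newman (1964), and Telgarsky (2017) approximates networks by rational functions through gate-by-gate substitution. The principle that smoothness can replace Lipschitz growth in entropy estimates is due to Yomdin (1987); see Binyamini & Novikov (2019) for analytic maps in fixed dimension. Our lower bound is a bit-extraction argument (Bartlett et al., 2019), and its long-context part follows Yang et al. (2026) in storing a table in the context. The new ingredients are the pullback lemma with its causal degree accounting, and the use of the normalizer to extract bits under unit caps.

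### 1.2 Notation

Vectors are rows, and $\|h\|_\circ=\|h\|_2/\sqrt d$. The norm $\|\cdot\|_{2,1}$ sums the Euclidean norms of the columns. We write $\sigma(x)=1/(1+e^{-x})$ and $\operatorname{swish}(x)=x\sigma(x)$. On a sample of size $N$, $\mathcal N_\infty(\epsilon)$ is the maximum-norm covering number of the loss class, and $\widehat{\mathfrak R}_N$ is its empirical Rademacher complexity. Constants denoted by $C$ or hidden in $\asymp$ and $\gtrsim$ depend only on the logit cap $c$ defined below.

## 2 A BOUND WITH NO TRANSPORT COEFFICIENT

### 2.1 Decoder and hypothesis class

We use the decoder of [RC], omitting its optional cap on attention scores. For tokens $X_1,\dots,X_T$ from a vocabulary of size $V\ge2$, let
$$h^0_t=E_{X_t},\qquad h^s=h^{s-1}+\lambda_sF_s(\mathcal N(h^{s-1})),\qquad \mathcal N(h)=\frac h{\sqrt{\|h\|_\circ^2+\nu}},$$
for $s=1,\dots,2L$. Here $\nu>0$, $\lambda_s\ge0$, and $\|E_v\|_\circ\le B_0$ with $B_0>0$. Normalization gains are absorbed into the adjacent matrices. The branches alternate between two types, and their caps may depend on $s$.

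*Attention.* There are $H$ heads of width $d_h=d/H$, which may share keys and values. At position $t$, head $i$ applies a softmax over a fixed nonempty set $\mathcal J_t\subseteq\{1,\dots,t\}$. Its scores are $d_h^{-1/2}$ times the inner products of $Z_tA_{Q,i}$ and $Z_jA_{K,i}$, after fixed orthogonal rotary maps. The weighted averages of $Z_jA_{V,i}$ are concatenated and multiplied by $W_O$. The spectral caps are $S_Q,S_K,S_{V,i},S_O$. Put $M_s=S_O(\sum_iS_{V,i}^2)^{1/2}$.

*SwiGLU.* Here $F(Z)=[\operatorname{swish}(ZA_g)\odot ZA_u]W_d$, with hidden width $w$. The columns of $A_g$ have norm at most $C_g$, and $A_u,W_d$ have spectral caps $S_u,S_d$. Put $M_s=\sqrt d\,C_gS_uS_d$.

In both cases $M_s$ bounds the RMS norm of each output row when all $\|Z_t\|_\circ\le1$.

The logits are $z_t=\mathcal N(h_t^{2L})W_{\rm out}$, where the columns of $W_{\rm out}$ have norm at most $r_{\rm out}$. With $\psi(z)=c\tanh(z/c)$, the loss on targets $Y_1,\dots,Y_T$ is
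$$g_\theta(X,Y)=\frac1T\sum_{t=1}^T\log\sum_{v=1}^Ve^{\psi(z_{t,v})-\psi(z_{t,Y_t})}.$$
It lies between $B_-=\log(1+(V-1)e^{-2c})$ and $B=\log(1+(V-1)e^{2c})$. The length $\bar B=B-B_-$ of this range lies in $[2c,4c]$.

Let $\Omega_0$ be the set of all parameters obeying the caps. The hypothesis class is any subset $\Theta\subseteq\Omega_0$ fixed independently of the sample. This includes the reference-centered classes of [RC], whatever their budgets and floors. Let $p\ge1$ bound the number of entries that vary over $\Theta$. Embedding rows of tokens absent from the sample need not be counted.

Fix an integer $\beta$ such that, in every sublayer,
$$\beta\ge\max\Big\{2c,\ \frac{dS_QS_K}{\sqrt{d_h}},\ \sqrt d\,C_g,\ \frac{2\sqrt d\,r_{\rm out}}c\Big\}.$$
Thus $\beta$ bounds all attention scores and gate pre-activations. Finally, set
$$R=B_0+\sum_s\lambda_sM_s,\qquad J=\lceil\log_4(1+R^2/\nu)\rceil,\qquad\bar H=\min\{H,8^\beta\}.$$

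### 2.2 Degree recursion without error amplification

A *body* is a translate of the unit ball of a norm on a finite-dimensional real space. A *state space* is a product $\Omega=\Omega_0\times\dots\times\Omega_T$ of bodies, whose factors we call *slots*. Slot $0$ will hold the parameters, and slot $t$ the activations at position $t$.

**Definition 2.1 (Order and profile).** Let $a$ be a positive integer. A map $\Psi:\Omega\to\Omega'$ has *order* $a$ if, for every $t$, there are a scalar polynomial $U_t$ and vector polynomials $A_{t,n}$, $n\ge1$, in slots $0,\dots,t$ such that, on $\Omega$,
$$\deg U_t\le a,\quad1\le U_t\le2^a,\quad\deg A_{t,n}\le an,\quad\|\Psi_t-A_{t,n}/U_t^n\|\le9^{-n}.$$
The norm is the one defining $\Omega'_t$.

A pair $(P,Q)$ of real polynomials has *profile* $(k_0,\dots,k_T)$ on $\Omega$, for positive integers $k_t$, if:

- both have degree at most $k_t$ in slot $t$;
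- $Q>0$ on $\Omega$;
- $Q(x)\le2^{k_t}Q(x')$ whenever $x,x'\in\Omega$ differ only in slot $t$.

**Lemma 2.2 (Pullback).** *Let $\Psi:\Omega\to\Omega'$ have order $a$. Let $(P,Q)$ have profile $(k_t)$ on $\Omega'$, with $|P/Q|\le2$ there and $\xi:=\sum_t3^{-k_t}\le1/4$. Then there is a pair $(\tilde P,\tilde Q)$ on $\Omega$ with profile*
$$\tilde k_t=6a\sum_{u\ge t}k_u\tag{1}$$
*such that $|\tilde P/\tilde Q-(P/Q)\circ\Psi|\le6\xi$ on $\Omega$.*

Neither the dimensions of the slots nor any derivative of $\Psi$ or $P/Q$ appears. The proof is in Appendix A. Appendix B factors the decoder into $5L+5$ maps of small order and deduces the following.

**Theorem 2.3 (Rational degree of the loss).** *For $0<\epsilon\le\bar B$, define*
$$\mathfrak D=2^{24}\beta^4J^2\,\big(2^{27}\bar H\beta^3J^4\big)^L\binom{T+5L+5}{T},\qquad k_\epsilon=\Big\lceil\log_3\frac{36\beta(T+1)}\epsilon\Big\rceil.\tag{2}$$
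*For every $(X,Y)$ there are polynomials $P,Q$ in $\theta$, of degree at most $k_\epsilon\mathfrak D$, such that $Q>0$ and $|g_\theta(X,Y)-P/Q|\le\epsilon/2$ on $\Omega_0$.*

### 2.3 Loss entropy and generalization

**Theorem 2.4 (Generalization without transport).** *For every sample and every $0<\epsilon\le\bar B$,*
$$\log\mathcal N_\infty(\epsilon)\le\mathcal E_N(\epsilon):=p\log\Big[8e\,k_\epsilon\mathfrak D\Big(1+\frac{N\bar B}{p\epsilon}\Big)\Big].\tag{3}$$
*Consequently,*
$$\widehat{\mathfrak R}_N\le\Phi_N^{\rm deg}:=\inf_{0<\epsilon\le\bar B}\Big[\epsilon+\bar B\sqrt{\frac{\mathcal E_N(\epsilon)}{2N}}\Big]\qquad\text{and}\qquad\widehat{\mathfrak R}_N\le C\sqrt{\frac{p\log\mathfrak D}N}.\tag{4}$$
*For $N$ i.i.d. sequences, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*
$$\mathbb Eg_\theta\le\frac1N\sum_{i=1}^Ng_\theta(X^{(i)},Y^{(i)})+2\Phi^{\rm deg}_N+3\bar B\sqrt{\frac{\log(2/\delta)}{2N}}.\tag{5}$$

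The proof is in Appendix C. Since $\binom{T+m}m\le(e(1+T/m))^m$,
$$\log\mathfrak D\le CL\log\big(2\bar H\beta\,(J+T/L)\big).\tag{6}$$
The regularizer, the residual coefficients, and the caps on $A_V,W_O,A_u,W_d$ enter only through $\log J$, that is, doubly logarithmically.

**Remark 2.5 (Combining certificates; other masks).** The quantity $\Phi_N$ of [RC] bounds the same Rademacher complexity. Hence (5) holds with $\min\{\Phi_N,\Phi_N^{\rm deg}\}$ at the same confidence. The former can be smaller when the neighborhood is small enough to offset transport. For non-causal masks, allow every slot to depend on all slots and sum over all $u$ in (1). The same proofs then give (2) with $(T+1)^{5L+5}$ in place of the binomial coefficient.

## 3 SAMPLE THRESHOLDS: SUFFICIENCY AND SHARPNESS

**Corollary 3.1 (Explicit sufficient sample size).** *If $N\ge64\,p\log(8e\,k_{\bar B/8}\mathfrak D)$, then $\Phi_N^{\rm deg}\le\bar B/4$.*

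*Proof.* Take $\epsilon=\bar B/8$. Since $\mathfrak D\ge2^{51}$, we have $N/p\ge2000$, and so $\log(1+8N/p)\le N/(64p)$. Thus $\mathcal E_N(\epsilon)\le N/32$. □

For sharpness we use classes in which no weight is large. A *unit class* has $d=4w$, one head, the full causal mask, $\lambda_s=1$, and caps
$$B_0=S_V=S_O=S_u=S_d=1,\qquad S_Q=S_K=d^{-1/4},\qquad\|A_g\|_{\rm op}\le C_g=r_{\rm out}=d^{-1/2}.$$
All scores, gate pre-activations and logits then lie in $[-1,1]$. Only the matrix $A_u$ of the first block varies, and it stays within distance $\eta$ of its reference value in both $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{2,1}$. This is a reference-centered class in the sense of [RC], with $p=4w^2$. Define
$$\mathrm{Gap}_N=\sup\ \mathbb E\sup_{\theta\in\Theta}\Big[\mathbb Eg_\theta-\frac1N\sum_ig_\theta(X^{(i)},Y^{(i)})\Big],$$
where the outer supremum runs over vocabulary sizes, references and distributions.

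**Theorem 3.2 (Sharp threshold).** *There is an absolute constant $\nu_0>0$ with the following property. Suppose*
$$\nu\le\nu_0,\qquad3\le L\le\nu^{-1/8},\qquad w\ge L\log(1/\nu),\tag{7}$$
*and $w^2\nu^{L/8}\le\eta\le1$. Then, for all $T,N\ge1$,*
$$\mathrm{Gap}_N\asymp\min\Big\{1,\sqrt{\frac{n_\star}N}\Big\},\qquad n_\star=pL\log\Big(\log\frac1\nu+\min\Big\{\frac TL,\frac1\nu\Big\}\Big).$$

The proof is in Appendix D. Table 1 compares the resulting thresholds.

| Bound | Sample size at which it becomes nontrivial |
|---|---|
| Covering and transport with zero floors [RC, Theorems 2.4, 3.4] | at least $\eta^2\nu^{-(2L-1)}/B^2$ |
| Lipschitz parameter counting (Appendix D.1) | order $pL\log(1/\nu)$ |
| Theorem 2.4 | order $pL\log(\log(1/\nu)+T/L)$ |
| Any bound valid for all unit classes | at least order $n_\star$ |

*Table 1: Thresholds on unit classes. The last two rows agree up to constants whenever $T\le L/\nu$.*

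The threshold does not change in order as the radius shrinks from $1$ to $w^2\nu^{L/8}$. Context length has no effect on its order until $T$ exceeds $L\log(1/\nu)$. Lipschitz counting is sharp only once $T/L$ reaches a power of $1/\nu$.

## 4 CONSEQUENCES FOR THE TRANSPORT AUDIT

The audit in [RC] finds that composed Jacobians at the reference are much smaller than stagewise products. It also cautions that these measurements are not certificates. The next result shows that even their exact values would not suffice.

**Proposition 4.1 (Identity Jacobians at the reference).** *Assume (7), $L\ge4$, and $48w^2\nu^{3/4}\le\eta\le1$. There are a unit class and a distribution with two properties.*

1. *At the reference, every residual sublayer has identity Jacobian on every input in the support.*
2. *For every sample of size $N\le C^{-1}pL\log\log(1/\nu)$ from the support, some $\theta\in\Theta$ has generalization gap at least $1/C$.*

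The proof is in Appendix D.6. Replacing transport by the reference Jacobian norm would turn the stage coefficient $K_{\rm loc}$ of [RC] into $2\eta\nu^{-1/2}$. At fixed depth and the smallest permitted $w$ and $\eta$, this tends to zero with $\nu$, while the gap does not.

For scale, consider the first-layer query/key class audited in [RC]. It has $L=22$, $T=128$, $H=32$, $\nu=10^{-5}$, $c=10$ and $p=4{,}718{,}592$. Its certificate is reported to be trivial beyond $N=10^{823}$. For any caps with $\beta\le10^9$ and $R\le10^{12}$, Corollary 3.1 applies at $N=10^{12}$. These caps are illustrative and were not measured. At this particular $\nu$, Lipschitz counting gives a comparable figure; our improvement over that method is asymptotic.

## 5 CONCLUDING REMARKS

A normalizer can stretch a perturbation by $\nu^{-1/2}$. With unit caps and $T\le L\log(1/\nu)$, a block nevertheless exposes only order $\log\log(1/\nu)$ bits of each parameter. Counting those bits gives the correct worst-case threshold, with no floor assumption and no directional information.

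The sharpness result has limits. It concerns unit caps and the range stated in Theorem 3.2. It uses a designed reference with a large frozen vocabulary and hidden states at scale $\sqrt\nu$, so a particular pretrained model may generalize much sooner. We do not claim that the dependence on $\beta$ and $H$, or the numerical constants in (2), are optimal.

## APPENDIX OVERVIEW

Appendix A proves the pullback lemma. Appendix B computes the orders of the decoder stages and proves Theorem 2.3. Appendix C proves Theorem 2.4. Appendix D proves Theorem 3.2 and Proposition 4.1.

## A PROOF OF THE PULLBACK LEMMA

We first record a form of Bernstein's growth inequality.

**Lemma A.1.** *Let $S$ be a polynomial of degree at most $k$ on a real normed space, with $|S|\le1$ on the unit ball. If $\|x\cos\phi+y\sin\phi\|\le5$ for all real $\phi$, then $|S(x+iy)|\le11^k$.*

*Proof.* Let $\sinh s=5$, so that $e^s<11$. The trigonometric polynomial
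$$G(\phi)=S\Big(x\frac{\cos\phi}{\cosh s}+y\frac{\sin\phi}{\sinh s}\Big)$$
has degree at most $k$. It is bounded by one on $\mathbb R$, because the coefficients of $x$ and $y$ form a vector of length at most $1/5$. The function $e^{ik\phi}G(\phi)$ is a polynomial in $e^{i\phi}$. The maximum principle therefore gives $|G(is)|\le e^{ks}$. Finally, $G(is)=S(x+iy)$. □

*Proof of Lemma 2.2.* Translate each target body so that its center is zero. This subtracts a constant vector times $U_t^n$ from $A_{t,n}$ and preserves the order. Set $A_{t,0}=0$ and
$$\Delta_{t,n}=\frac{A_{t,n}-U_tA_{t,n-1}}{U_t^n},\qquad\text{so that}\qquad\|\Delta_{t,n}\|\le10\cdot9^{-n}\ \text{ on }\Omega.$$
For fixed $x\in\Omega$ and complex $\tau_0,\dots,\tau_T$, define
$$\Psi_t^\tau=\sum_{n\ge1}\tau_t^n\Delta_{t,n}(x).$$
This is holomorphic for $|\tau_t|<9$ and equals $\Psi_t(x)$ at $\tau_t=1$. For $|\tau_t|\le3$ and real $\phi$,
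$$\|\operatorname{Re}(e^{i\phi}\Psi_t^\tau)\|\le10\sum_{n\ge1}3^{-n}=5.\tag{8}$$
For $S\in\{P,Q\}$, expand $S(\Psi^\tau)=\sum_jS_j(x)\tau^j$ over multi-indices $j=(j_0,\dots,j_T)$. Let $\hat S(x)$ be the sum of those $S_j(x)$ with $j_t\le4k_t$ for all $t$.

*Degree.* Each $S_j$ is a fixed linear combination of products of coordinates of the $\Delta_{t,n}$. In each product, the indices $n$ belonging to slot $t$ sum to $j_t$. The factor belonging to slot $t$ is thus a polynomial of degree at most $aj_t$ in slots $0,\dots,t$, divided by $U_t^{j_t}$. Hence
$$\tilde S=\hat S\prod_tU_t^{4k_t}$$
is a polynomial, and its degree in slot $t$ is at most $4a\sum_{u\ge t}k_u$.

*Truncation error.* For a nonempty set $I$ of slots, put $k_I=\sum_{t\in I}k_t$. Let $S_I$ be the sum of the $S_j$ with $j_t>4k_t$ for every $t\in I$. Inclusion–exclusion gives
$$\hat S-S\circ\Psi=\sum_{I\ne\emptyset}(-1)^{|I|}S_I.$$
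Write $Q_x=Q(\Psi(x))$, and freeze the target slots outside $I$ at their values in $\Psi(x)$. In the remaining slots $Q$ has total degree at most $k_I$. By the profile condition, it is at most $2^{k_I}Q_x$ on the product of their bodies.

Apply Lemma A.1 with the maximum of the slot norms. By (8), $|Q(\Psi^\tau)|\le27^{k_I}Q_x$ whenever $|\tau_t|\le3$ on $I$ and $\tau_t=1$ off $I$. Cauchy's estimates in the variables indexed by $I$ give
$$|Q_I|\le27^{k_I}Q_x\prod_{t\in I}\sum_{j>4k_t}3^{-j}=Q_x\prod_{t\in I}\frac{3^{-k_t}}2.$$
Summing over $I$ yields $|\hat Q-Q_x|\le(e^{\xi/2}-1)Q_x\le\xi Q_x$. Since $|P|\le2Q$ on $\Omega'$, the same argument gives $|\hat P-P\circ\Psi|\le2\xi Q_x$. Therefore $\tilde Q>0$ and
$$\Big|\frac{\tilde P}{\tilde Q}-\frac PQ\circ\Psi\Big|\le\frac{4\xi}{1-\xi}\le6\xi.$$

*Variation of the denominator.* Suppose $x,x'$ differ only in slot $t$. Then $\Psi_u$ and $U_u$ agree at $x$ and $x'$ for $u<t$. Put $K=\sum_{u\ge t}k_u$. Changing the target slots one at a time gives $Q_x\le2^KQ_{x'}$. Hence
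$$\frac{\tilde Q(x)}{\tilde Q(x')}\le\frac{1+\xi}{1-\xi}\,2^K\,2^{4aK}\le2^{6aK}.\qquad\square$$

## B ORDERS OF THE DECODER STAGES

### B.1 Scalar approximations

The following constructions are standard in approximation theory. We prove them to fix the constants.

**Lemma B.1.** *Let $J,\beta,n$ be positive integers.*

*(a) There is a polynomial $U$ of degree $2J$, depending only on $J$, with $1\le U\le2^{4J^2}$ on $[1,4^J]$ and the following property. Let $f(y)=\int_0^\infty(y+s)^{-1}d\mu(s)$ be finite for $y>0$, where $\mu\ge0$. Then some polynomial $A$ of degree less than $2Jn$ satisfies $|f-A/U^n|\le9^{-n}f$ on $[1,4^J]$.*

*(b) Some polynomial of degree less than $2\beta n$ approximates $\sigma$ within $\frac129^{-n}$ on $[-\beta,\beta]$.*

*(c) Some polynomial of degree less than $6\beta n$ approximates $e^x$ within $9^{-n}\sinh\beta$ on $[-\beta,\beta]$.*

*Proof.* (a) For $0\le i<J$, let $y_i=2\cdot4^i$. Put
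$$b(y)=\prod_i\frac{y-y_i}{y+y_i},\qquad U(y)=\prod_i\Big(\frac{y+y_i}{1+y_i}\Big)^2.$$
The bounds on $U$ follow from $1\le(y+y_i)/(1+y_i)\le y$. Every factor of $b$ has modulus at most one on $[0,\infty)$, and factor $i$ has modulus at most $1/3$ on $[4^i,4^{i+1}]$. Thus
$$\int_0^\infty\frac{1-b(y)^{2n}b(s)^{2n}}{y+s}\,d\mu(s)$$
has relative error at most $9^{-n}$. After multiplication by $U(y)^n$, the numerator is a polynomial in $y$ of degree at most $2Jn$ that vanishes at $y=-s$. The integrand, and hence the integral, is then a polynomial of degree less than $2Jn$.

(b) With $\omega_l=(2l+1)\pi$, the partial fraction expansion of $\tanh$ gives
$$\sigma(x)=\frac12+\sum_{l\ge0}\frac{2x}{x^2+\omega_l^2}.\tag{9}$$
Let $\mathsf T$ be the Chebyshev polynomial of degree $2\beta n$. Multiply term $l$ by $1-\mathsf T(x/\beta)/\mathsf T(i\omega_l/\beta)$. Since $\mathsf T$ is even, each term becomes a real polynomial of degree less than $2\beta n$. Concavity gives $\beta\operatorname{arsinh}(\pi/\beta)\ge\operatorname{arsinh}\pi>1.85$, so
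$$|\mathsf T(i\omega_l/\beta)|=\cosh\big(2\beta n\operatorname{arsinh}(\omega_l/\beta)\big)\ge9^n.$$
The terms of the series in (9) share a sign, and their sum has modulus at most $1/2$. The error bound follows.

(c) The Taylor remainder is at most $e^\beta\beta^{6\beta n}/(6\beta n)!\le e^\beta(e/6)^{6n}\le9^{-n}\sinh\beta$. □

Part (a) applies to both
$$y^{-1/2}=\frac1\pi\int_0^\infty\frac{s^{-1/2}\,ds}{y+s}\qquad\text{and}\qquad\frac{\log y}{y-1}=\int_0^\infty\frac{ds}{(1+s)(y+s)}.$$

### B.2 Factorization of the decoder

Fix $(X,Y)$. Every map below copies slot $0$, whose body is $\Omega_0$ inside its linear span. After sublayer $s$, the stream variable $h$ ranges over the RMS ball of radius $R_s=B_0+\sum_{u\le s}\lambda_uM_u$. The variable $Z$ ranges over the RMS unit ball. A slot holding several variables has the product of their bodies. Each map is defined on the whole product and sends it into the next one. Degrees count both weights and activations, and $U_t=1$ unless stated otherwise.

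**Embedding: order $1$.** Starting from trivial position slots, the map $\theta\mapsto E_{X_t}$ is linear.

**Normalization: order $5J^2$.** This is $h\mapsto(h,Z)$, where $Z=h\nu^{-1/2}y^{-1/2}$ and $y=1+\|h\|_\circ^2/\nu\in[1,4^J]$. Apply Lemma B.1(a) with $U_t=U(y)$, which has degree $4J$. The RMS error in $Z$ is at most $9^{-n}$. All numerators have degree at most $4Jn+1$.

**SwiGLU update: order $7\beta$.** This is $(h,Z)\mapsto h+\lambda_sF_s(Z)$. Replace $\sigma$ using Lemma B.1(b). The result has degree at most $4\beta n+3$. Its RMS error is at most $9^{-n}\lambda_sM_s\le9^{-n}R_s$.

**Exponentiated scores: order $24\beta$.** Append to slot $t$ the exponential $y_{ij}\in[e^{-\beta},e^\beta]$ of the score of each head $i$ and key $j\in\mathcal J_t$. Each score has degree four, and the interval has half-width $\sinh\beta$. Lemma B.1(c) applies.

**Attention update: order $4\beta\bar H$.** Normalize the $y_{ij}$ over $j$, average the values, multiply by $\lambda_sW_O$, and add the result to $h$. The normalized weights form a probability vector throughout the box, so the output has RMS norm at most $R_s$. Let $\bar y_i$ be the mean of $y_{ij}$ over $j$.

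- If $\bar H=H$, take $U_t=\prod_i(e^\beta\bar y_i)\in[1,2^{3\beta H}]$. Then $\Psi_tU_t^n$ is a polynomial of degree at most $Hn+3$, and there is no error.
- If $\bar H=8^\beta$, replace $1/\bar y_i$ by the polynomial $[1-(1-e^{-\beta}\bar y_i)^m]/\bar y_i$, with $m=3\cdot8^\beta n$. Each head has relative error at most $e^{-3n}\le9^{-n}$. The RMS error is thus at most $9^{-n}\lambda_sM_s$, and the degree is at most $m+3$.

**Logit cap: order $4\beta$.** After the final normalization, map $(h,Z)$ to $(\psi_v)_v\in[-c,c]^V$. Use $\psi(z)=c(2\sigma(2z/c)-1)$ and Lemma B.1(b).

**Partition function: order $6\beta$.** Map $(\psi_v)_v$ to $y=e^\beta V^{-1}\sum_ve^{\psi_v-\psi_{Y_t}}\in[1,e^{2\beta}]$. This interval has half-width $e^\beta\sinh\beta$, so Lemma B.1(c) applies.

**Logarithm: order $16\beta^2$.** Map $y$ to $x_t=(\log y)/(2\beta)\in[-1,1]$. Apply Lemma B.1(a) to $(\log y)/(y-1)$, with $2\beta$ in place of $J$.

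At the end, $g_\theta=\log V-\beta+2\beta T^{-1}\sum_{t=1}^Tx_t$.

### B.3 Proof of Theorem 2.3

There are $5L+5$ maps. Over one block, the product of the numbers $6a$ is
$$6^5(5J^2)^2(24\beta)(4\beta\bar H)(7\beta)\le2^{27}\bar H\beta^3J^4.$$
Over the remaining five maps it is $6^5(5J^2)(4\beta)(6\beta)(16\beta^2)\le2^{24}\beta^4J^2$.

Start on the last state space with $P=T^{-1}\sum_{t=1}^Tx_t$, $Q=1$, and the constant profile $k_\epsilon$. Apply Lemma 2.2 backward through the maps. After $i$ applications with orders $a_1,\dots,a_i$, induction on (1) gives the profile
$$k_t=k_\epsilon\binom{T-t+i}i\prod_{l\le i}6a_l.$$
In particular $k_t\ge k_\epsilon+i$, so the next application has $\xi\le(T+1)3^{-k_\epsilon-i}$.

Precomposition does not increase a uniform error. The accumulated error is therefore at most
$$6(T+1)3^{-k_\epsilon}\sum_{i\ge0}3^{-i}=9(T+1)3^{-k_\epsilon}\le\frac\epsilon{4\beta}\le\frac12.$$
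The exact function has modulus at most one on every state space. Thus the hypotheses $|P/Q|\le2$ and $\xi\le1/4$ hold at every step.

The final pair has degree at most $k_\epsilon\mathfrak D$ in slot $0$. Multiply its quotient by $2\beta$ and add $\log V-\beta$. □

## C FROM DEGREE TO RISK

We use three published results.

1. Any $m\ge p$ real polynomials of degree at most $k$ in $p$ variables realize at most $(8ekm/p)^p$ sign vectors in $\{-,0,+\}^m$ (Warren, 1968; Goldberg & Jerrum, 1995).
2. For a class bounded by one and any probability measure, the $L_2$ entropy at scale $\epsilon\in(0,1)$ is at most $C\,\mathrm{fat}(\epsilon/C)\log(2/\epsilon)$, where $\mathrm{fat}$ is the fat-shattering dimension (Mendelson & Vershynin, 2003).
3. For losses in an interval of length $\bar B$, with probability at least $1-\delta$, the uniform gap is at most $2\widehat{\mathfrak R}_N+3\bar B\sqrt{\log(2/\delta)/(2N)}$ (Mohri et al., 2018, Theorem 3.3).

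*Proof of Theorem 2.4.* Take $P_i/Q_i$ from Theorem 2.3 for each sample point. Substitute the frozen entries, and fix the unused embedding rows at zero. At most $p$ variables remain. Consider the polynomials
$$P_i-(B_-+j\epsilon)Q_i,\qquad1\le i\le N,\quad1\le j<\bar B/\epsilon.$$
Their signs locate each $P_i/Q_i$, clipped to $[B_-,B]$, in a subinterval of length at most $\epsilon$. The midpoint of that subinterval is within $\epsilon$ of the loss. Append $p$ constant polynomials and apply the first result. This gives (3).

Massart's finite-class inequality, applied to these midpoints, gives $\widehat{\mathfrak R}_N\le\Phi_N^{\rm deg}$. The third result then gives (5).

If $n$ points are shattered with margin $\gamma$, then $2^n\le\mathcal N_\infty(\gamma/2)$ on those points. Hence $n\log2\le\mathcal E_n(\gamma/2)$. Solving for $n$ and using $\mathfrak D\ge\beta(T+1)$ gives
$$\mathrm{fat}(\gamma)\le Cp\big(\log\mathfrak D+\log(\bar B/\gamma)\big).$$
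Apply the second result to $(g_\theta-B_-)/\bar B$. Dudley's entropy integral converges and yields the second inequality in (4). □

## D PROOFS FOR THE SHARP THRESHOLD

### D.1 Upper bound

In a unit class we may take $\beta\le C$, and $R=1+2L$. By (7), $J\le C\log(1/\nu)$. Equations (4) and (6) give
$$\widehat{\mathfrak R}_N^2\le\frac{CpL\log(\log(1/\nu)+T/L)}N.$$

For $T>L/\nu$ we use ordinary parameter counting. In the maximum RMS row norm, $\mathcal N$ is $\nu^{-1/2}$-Lipschitz, and each unit-cap branch is $3$-Lipschitz on normalized streams [RC, Lemma 2.1 and Proposition C.2]. Changing the first $A_u$ by $\tau$ in operator norm moves its branch by at most $\tau$. It therefore moves the loss by at most
$$2\nu^{-1/2}(1+3\nu^{-1/2})^{2L}\tau\le\nu^{-2L}\tau.$$
A volumetric cover gives entropy at most $p\log(1+2\nu^{-2L}/\epsilon)$. Dudley's integral then gives $\widehat{\mathfrak R}_N^2\le CpL\log(1/\nu)/N$.

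Symmetrization and the trivial bound $\bar B$ complete the upper bound.

### D.2 Loading a parameter and extracting its digits

Put $\Gamma=\nu^{-1/2}$, which is as large as needed once $\nu_0$ is small. Use coordinates $x=h/\sqrt{d\nu}$, and write $r=\sqrt{1+\|x\|_2^2}$. Then $\mathcal N(h)=\sqrt d\,x/r$. For any matrices $\mathsf G,\mathsf U,\mathsf W,\mathsf M$ of operator norm at most one, the unit caps permit the updates
$$x\mapsto x+\Gamma\Big[\operatorname{swish}\Big(\frac{x\mathsf G}r\Big)\odot\frac{x\mathsf U}r\Big]\mathsf W,\qquad x_t\mapsto x_t+\frac\Gamma t\sum_{j\le t}\frac{x_j\mathsf M}{r_j}.$$
The second uses $A_Q=A_K=0$. Any coordinate of $x/r$ can serve as a logit. Branches not specified below are zero.

Each token embedding consists of:

- two one-hot vectors in $\mathbb R^w$, encoding an address $(i,j)$ shared by the whole sequence;
- a constant coordinate equal to one;
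- at most $w$ program coordinates of total norm at most one, with a padding coordinate that raises this norm to exactly one;
- at most $L+1$ registers, initially zero.

These fit in $d=4w$ coordinates by (7). Initially $\|x\|_2=2$, so the embedding cap holds. Only registers are ever modified. We create a vocabulary item for each embedding that is needed.

Let $L_1=\lfloor L/2\rfloor\ge L/3$ and $m=L-L_1-1$, so that $L/4\le m\le L/2$.

*Loading.* In the first feedforward branch, gate $j$ reads coordinate $j$ of the second one-hot vector. The trainable matrix $\mathsf U$ has reference value zero. We use only those values of $\mathsf U$ that are supported on the rows of the first one-hot vector and have entries $\vartheta_{ij}\in[0,\eta w^{-3/2}]$. All of them obey both budgets. The matrix $\mathsf W$ sums the neurons into a register $u$ with weights $w^{-1/2}$. At address $(i,j)$ this gives
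$$u=\Gamma w^{-1/2}\operatorname{swish}(5^{-1/2})\,5^{-1/2}\vartheta_{ij}\ge\Gamma w^{-1/2}\vartheta_{ij}/12.$$

Blocks $2,\dots,L_1$ apply $u\mapsto u+\Gamma\operatorname{swish}(1/r)\,u/r$, where $r^2=5+u^2$. This never decreases a nonnegative $u$, and it multiplies any $u\in[0,1]$ by at least $\Gamma/12$. Also $(\Gamma/12)^{L_1}\eta w^{-2}\ge\Gamma^{L/4}\eta w^{-2}\ge1$.

The register therefore holds a continuous function $f_\emptyset(\vartheta_{ij})$ that maps some compact interval $\mathcal I\subseteq[0,\eta w^{-3/2}]$ onto $[0,1]$. This function is the same for all positions, addresses and programs. From now on, every $\vartheta_{ij}$ lies in $\mathcal I$.

*Digits.* Let $k=2^b\ge2$. An *instruction* is a set $S\subseteq\{j/(2k):0\le j\le2k\}$ of odd size at most $k+1$. Write $\chi_S(u)=\operatorname{sgn}\prod_{z\in S}(u-z)$. Call $u$ *admissible* for $S$ if $u\in[\frac1{4k},1]$ and $\operatorname{dist}(u,S)\ge\frac1{4k}$.

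**Lemma D.1.** *Suppose each word $\pi$ of at most $m$ instructions has a continuous function $f_\pi$ on $\mathcal I$, with $f_\emptyset(\mathcal I)=[0,1]$ and*
$$\chi_S(f_\pi)\,f_{\pi S}\ge1\quad\text{wherever $f_\pi$ is admissible for $S$}.\tag{10}$$
*Then there are $mb$ nonempty words such that, for any choice of signs $\varsigma_\pi$ on them, some $\vartheta\in\mathcal I$ satisfies $\varsigma_\pi f_\pi(\vartheta)\ge1$ for all of them.*

*Proof.* Let $I_i=[\frac{4i-3}{4k},\frac{4i-1}{4k}]$ for $1\le i\le k$, and label these intervals bijectively by $\{\pm1\}^b$. Let $S^*$ consist of $0$ and their midpoints.

For each $a\le b$, choose $S^a\subseteq\{0,1/k,\dots,1\}$ so that $\chi_{S^a}$ equals label $a$ on every interval. To do this, decide from right to left whether to include $i/k$, and then include $0$ if needed to make the size odd. All points of the intervals are admissible for $S^a$. We use the words $(S^*)^{\ell-1}S^a$ for $\ell\le m$ and $a\le b$.

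The prescribed signs select an interval $I_{i_\ell}$ for each $\ell$. Suppose the image of a compact interval under $f_{(S^*)^{\ell-1}}$ contains $[0,1]$. By continuity, some compact subinterval maps onto $I_{i_\ell}$. The endpoints of $I_{i_\ell}$ are admissible for $S^*$ and have opposite values of $\chi_{S^*}$. By (10), the image of this subinterval under $f_{(S^*)^\ell}$ contains $[-1,1]$.

Induction gives nested intervals, and any point of the last one has the required signs. □

### D.3 Digits from the regularizer

Let $k$ be the largest power of two not exceeding $(\log\Gamma)^{1/3}$, and put $q=2k+4$. The function $v(u)=u/\sqrt{5+u^2}$ has derivative at least $1/3$ on $[0,1]$. Define
$$P_S(v)=v^2\prod_{z\in S}\big(v^2-v(z)^2\big).$$
For admissible $u$, we have $\chi_S(u)P_S(v(u))\ge(12k)^{-q}$. The polynomial $P_S$ is a combination of $v^2,v^4,\dots,v^q$ whose coefficients have absolute sum at most $2^{k+1}$.

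By (9), the Taylor coefficient $\phi_i$ of $x^{2i}$ in $\operatorname{swish}$ satisfies $|\phi_i|=2\sum_l\omega_l^{-2i}\ge\pi^{-2i}$ for $i\ge1$. Let $0<\rho\le q^{-2}$, $2\le2i\le q$ and $0\le v\le1$. The mean value theorem for finite differences gives
$$\frac{1}{(2i)!\,\phi_i\,\rho^{2i}}\sum_{j=0}^{2i}(-1)^j\binom{2i}j\operatorname{swish}(j\rho v)=v^{2i}\,\frac{\operatorname{swish}^{(2i)}(\zeta)}{\operatorname{swish}^{(2i)}(0)}$$
for some $\zeta\in[0,q\rho]$. The function $\operatorname{swish}$ is holomorphic and bounded on $|x|\le2$. By Cauchy's estimate, the right side differs from $v^{2i}$ by at most $Cq^2\pi^q\rho$.

Choose $\rho=k^{-C_1k}$ with $C_1$ a large absolute constant. Substituting these finite differences into $P_S$ makes an error of at most $\frac12(12k)^{-q}$. Multiplying by $2(12k)^q$ gives a vector $\alpha(S)\in\mathbb R^q$ such that, for all admissible $u$,
$$\chi_S(u)\sum_{j=1}^q\alpha_j(S)\operatorname{swish}(j\rho\,v(u))\ge1,\qquad\|\alpha(S)\|_2\le e^{C_2k^2\log k},\qquad\sum_jj\,\alpha_j(S)=0.\tag{11}$$
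Here $C_2$ is absolute. The last identity holds because differences of order at least two annihilate linear functions.

To encode a word $S_1S_2\cdots$, repeat one token $T$ times. Its $\ell$th group of $q$ program coordinates holds $5\sqrt q\,\alpha(S_\ell)/\Gamma$, or zero once the word has ended. There are $mq\le w$ such coordinates. Their total norm is at most one, because $m\le\Gamma^{1/4}$ and $k^2\log k=o(\log\Gamma)$.

In the feedforward branch of block $L_1+\ell$, gate $j\le q$ reads $j\rho u$. The up-projection reads program group $\ell$. The neurons are summed into $u$ with weights $q^{-1/2}$. All three matrices have norm at most one, and the update is
$$u\mapsto u+\frac5r\sum_j\alpha_j(S_\ell)\operatorname{swish}(j\rho\,v(u)).$$
For admissible $u$ we have $5/r\ge2$ and $|u|\le1$. Thus (11) implies (10) for the successive values of the register.

Take the first logit to be $u/r$. Whenever $|f_\pi|\ge1$, this logit has the sign of $f_\pi$ and modulus at least $1/3$ at every position. This construction has $b\gtrsim\log\log(1/\nu)$.

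### D.4 Digits from the context

Assume $T\ge8L$. Let $k$ be the largest power of two not exceeding $\min\{T/(4L),\Gamma^{1/10}\}$. Then $b\gtrsim\log\min\{T/L,1/\nu\}$. Put $\mu=\lfloor T/(4m(k+1))\rfloor\ge1$. Inside $(T/4,T/2]$, choose consecutive segments $\mathcal B_1,\dots,\mathcal B_m$ of $\mu(k+1)$ positions each.

Pad each word to length $m$ with the instruction $\{0\}$. Assign each $z\in S_\ell$ to $\mu$ positions of $\mathcal B_\ell$. Give the $j$th smallest element the sign $e_z=(-1)^{j-1}$. Since $|S_\ell|$ is odd,
$$\sum_{z\in S_\ell}e_z\operatorname{sgn}(u-z)=\chi_{S_\ell}(u)\qquad(u\notin S_\ell).\tag{12}$$

Put $\kappa_t=1$ on $\mathcal B_1$, and $\kappa_t=T/t\in[2,4]$ on the later segments. We use $m+2$ program coordinates: a threshold $\zeta$, one sign coordinate per round, and a flag. A position $t\in\mathcal B_\ell$ assigned to $z$ stores $\zeta=\kappa_tz/8$, and stores $e_z/2$ in sign coordinate $\ell$. Positions $t>T/2$ have flag one. All other program entries are zero.

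The registers are $u_0=u$, together with $y_\ell,u_\ell$ for $1\le\ell\le m$ and an output $o$. Round $\ell$ has two parts.

First, the feedforward branch of block $L_1+\ell$ uses a single neuron. Its gate reads $(u_{\ell-1}-8\zeta)/9$, and its up-projection reads sign coordinate $\ell$. At a position assigned to $z\in S_\ell$, it writes
$$y_\ell=\Gamma\operatorname{swish}\Big(\frac{u_{\ell-1}-\kappa_tz}{9r}\Big)\frac{e_z}{2r}.\tag{13}$$
It writes zero at all other positions.

Second, the next attention branch copies $y_\ell$ to $u_\ell$ with weight $2T/(\mu\Gamma)\le16m(k+1)/\Gamma\le1$. At every position $t$ after $\mathcal B_\ell$, this gives
$$u_\ell=\frac Tt\,f_{S_1\cdots S_\ell},\qquad f_{S_1\cdots S_\ell}:=\frac2\mu\sum_{j\in\mathcal B_\ell}\frac{y_{\ell,j}}{\sqrt{r_j^2+y_{\ell,j}^2}},$$
where $r_j$ is the value of $r$ in (13). This function is continuous in $\vartheta$, depends only on the first $\ell$ instructions, and has modulus at most $2(k+1)$. It follows that $r\le\bar r:=20k\sqrt L$ in (13). The same bound holds at every flagged position before the last branch.

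Write $f=f_{S_1\cdots S_{\ell-1}}$. In (13) we have $u_{\ell-1}=\kappa_tf$. The gate argument lies in $[-1,1]$, where $|\operatorname{swish}(x)|\ge|x|/4$. If $\operatorname{dist}(f,S_\ell)\ge1/(4k)$, then $y_\ell$ has sign $e_z\operatorname{sgn}(f-z)$ and modulus at least $\Gamma/(288k\bar r^2)$. Hence
$$\Big|\frac{y_\ell}{\sqrt{r^2+y_\ell^2}}-e_z\operatorname{sgn}(f-z)\Big|\le\frac r{|y_\ell|}\le\frac{288k\bar r^3}\Gamma\le\frac1{2(k+1)}.$$
The last step uses $k^5L^{3/2}\le\Gamma^{7/8}$.

By (12), $|f_{S_1\cdots S_\ell}-2\chi_{S_\ell}(f)|\le1$, which proves (10). The argument did not require $f\in[0,1]$. In particular, the padding instruction $\{0\}$ preserves each of the conditions $f\ge1$ and $f\le-1$.

The last feedforward branch writes $o=\Gamma\operatorname{swish}(\mathrm{flag}/r)\,u_m/r$. Take the normalized coordinate $o$ as the first logit. It vanishes for $t\le T/2$. If $|f_\pi|\ge1$, then $|o|\ge\Gamma/(2\bar r^2)\ge\bar r$ for $t>T/2$. At those positions the logit has the sign of $f_\pi$ and modulus at least $1/\sqrt2$.

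### D.5 Completion of the proof of Theorem 3.2

In either construction, set all other logits to zero and all targets to $1$. The loss at a position with first logit $z$ is
$$\log V+\log\big(1+(1-1/V)(e^{-\psi(z)}-1)\big).$$
Put $\gamma=\frac12\log\frac2{1+e^{-\psi(1/3)}}>0$. This loss is at most $\log V-2\gamma$ for $z\ge1/3$. It is at least $\log V+2\gamma$ for $z\le-1/3$, and it equals $\log V$ for $z=0$.

Use one sequence for each address and each word of Lemma D.1. The entries $\vartheta_{ij}$ can be chosen independently. These $n=w^2mb$ sequences are therefore shattered with margin $\gamma$ around the common level $\log V$. Choosing the better available construction gives $n\gtrsim n_\star$.

Take the uniform distribution on these sequences, and let $N_i$ be the number of occurrences of sequence $i$ in the sample. Choosing the signs after seeing the sample gives a gap of at least
$$\gamma\sum_{i=1}^n\Big|\frac1n-\frac{N_i}N\Big|.\tag{14}$$
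If $N\le n/2$, at least half the sequences are unseen, and (14) is at least $\gamma$.

If $N>n/2$, each $N_i$ has variance $s^2\ge N/(2n)\ge1/4$. Its fourth central moment is at most $3s^4+s^2\le7s^4$. Hölder's inequality gives $\mathbb E|N_i-N/n|\ge s/\sqrt7$. The expectation of (14) is therefore at least $\gamma\sqrt{n/(14N)}$. □

### D.6 Proof of Proposition 4.1

Use the construction of Appendix D.3, but let blocks $2,\dots,L_1$ apply
$$u\mapsto u+\Gamma\operatorname{swish}(u/r)\,u/r.$$
There is at least one such block because $L\ge4$. At $\vartheta=\eta w^{-3/2}$, the first block produces $u\ge\Gamma\eta/(12w^2)\ge4\Gamma^{-1/2}$. The new update adds at least $\Gamma u^2/12$ when $0\le u\le1$, and it never decreases a nonnegative $u$. So the range of $f_\emptyset$ still contains $[0,1]$, and (14) gives the second claim.

At the reference, the first feedforward branch and all attention branches vanish identically, and $u=0$ throughout. Each new branch is a product of two factors that vanish at $u=0$, so its derivative is zero there.

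In an extraction round, all gates vanish at $u=0$. The only possible nonzero derivative is thus the one in $u$. It is proportional to $\sum_jj\,\alpha_j(S_\ell)$, which is zero by (11). Every residual sublayer therefore has identity Jacobian. □
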